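# Optimal Data Orderings for SGD: Noise Shaping over Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is usually run in $K$ passes over $n$ samples, with a random order in each pass. Rajput, Lee and Papailiopoulos asked whether random orders are optimal. In unrestricted dimension, the known upper and lower bounds for the best order differ by a factor polynomial in $n$. This paper closes that gap for the last iterate of constant-step SGD on strongly convex problems of fixed condition number. We treat the choice of an order as a quantization problem whose alphabet is the set of permutations, and apply the error compensation principle behind the OPTQ quantizer. The resulting order uses no information about the data. When the losses have Lipschitz Hessians, its mean squared error after $T=nK$ steps is

$$O\!\left(\frac{\log^2T}{T^2}\Big(1+n\,e^{-cK/\log T}\Big)\right),\qquad K\gtrsim\log T .$$

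We prove a lower bound of the same form for every order, even one chosen with full knowledge of the losses. The optimal error therefore falls from $n^{-1-o(1)}$ to $\widetilde O(n^{-2})$ at $K\asymp\log^2n$ passes. The best previous dimension-free guarantee needed $K\gtrsim n^{1/3}$ to reach $\widetilde O(T^{-2})$, and it covered only quadratics. Without Hessian smoothness, we show that no order improves on the $1/(nK^2)$ rate of random reshuffling.

## 1 Introduction

Many learning problems amount to minimizing an average $F=\frac1n\sum_{i=1}^n f_i$ of sample losses. The standard method is the iteration

$$x_{t+1}=x_t-\eta\nabla f_{i_t}(x_t),\qquad t=0,\dots,T-1,\qquad T=nK. \tag{1.1}$$

The steps form $K$ *epochs*, each of which visits every sample once. We call such a sequence $(i_t)$ an *order*. Orders fall into two categories:

1. *Oblivious* orders, such as random reshuffling, ignore the data.
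2. *Adaptive* orders, such as GraB [9], use gradients to decide which sample comes next.

Changing the order leaves the update rule untouched, so it is natural to ask how much the best order can gain [12]. Adaptive orders gain a factor of $n$ in fixed dimension [2, 9]. That guarantee disappears once the dimension is comparable to $n$, as it often is in learning. The present paper determines the dimension-free answer.

### 1.1 Contributions

Our starting point is the analysis of OPTQ by Zhang, Zhang, Colbert and Saab [15]. They show that when coordinates are rounded one at a time, and the unrounded ones compensate, only the part of each error that later coordinates cannot express survives. We apply this principle with epochs in place of coordinates. In this overview, all parameters other than $n$ and $K$ are fixed.

**A stable quantizer over permutations.**

- Sorting is a stable rounding rule in a suitable norm (Lemma 3.1).
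- An exact error recursion (Proposition 3.3) shows that our order gives all samples the same influence on the last iterate, up to an exponentially small error (Theorem 3.4).

**A dimension-free bound for SGD.**

- With Lipschitz Hessians, the order attains squared error $O(\log^2T/T^2)$ once $K\gtrsim\log n\log T$ (Theorem 4.1 and Corollary 4.2).
- For polylogarithmic $K$ above this threshold, this improves on earlier dimension-free bounds by a factor $\widetilde\Omega(n)$.

**Matching lower bounds for all orders.**

- The rate and the threshold are both optimal, already for quadratics (Theorem 5.1).
- Without Hessian smoothness, every order has worst-case error $\Omega(\log^2T/(nK^2))$ (Theorem 5.2). This improves the known lower bound for arbitrary orders by a factor of $n$.

### 1.2 Preliminaries and Notation

Fix $0<\mu\le L$, $G>0$ and $\rho\in[0,\infty]$. The class $\mathcal F_\rho$ consists of all instances $(f_1,\dots,f_n,x_0)$, in any finite dimension, with the following properties.

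- Each $f_i$ is convex and has an $L$-Lipschitz gradient.
- $F$ is $\mu$-strongly convex, with minimizer $x^*$.
- $\|\nabla f_i(x^*)\|\le G$ for all $i$, and $\|x_0-x^*\|\le G/\mu$.
- If $\rho<\infty$, each $\nabla^2f_i$ is $\rho$-Lipschitz in operator norm.

Thus $\mathcal F_0$ consists of quadratics, while $\mathcal F_\infty$ has no Hessian assumption. We write

$$\kappa=\frac L\mu,\qquad \Lambda=\log T,\qquad \varepsilon=\frac{G\Lambda}{\mu T}.$$

The letters $c,C$ denote positive absolute constants. Scalar functions act entrywise on vectors. The map $P$ subtracts from a vector in $\mathbb R^n$ the mean of its entries, and $\operatorname{osc}(y)=\max_jy_j-\min_jy_j$.

## 2 Background and Related Work

### 2.1 Existing Theoretical Guarantees for Permutation-Based SGD

The table lists bounds on the squared error. It omits logarithms and all parameters except $n$ and $K$.

| Order | Losses | Bound |
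|---|---|---|
| Random reshuffling [2, 10] | smooth | $\Theta(1/(nK^2))$ |
| Random reshuffling [13, 14] | quadratic | $\Theta(1/T^2+1/(nK^3))$ |
| FlipFlop with one shuffle [12] | quadratic | $O(1/T^2+1/(nK^4))$ |
| FlipFlop with reshuffling [12] | quadratic | $O(1/T^2+1/(nK^5))$ |
| GraB [2, 9] | smooth | $O(\mathcal H^2/T^2)$ |
| Every order [12] | smooth | $\Omega(1/(n^3K^2))$ |
| Every order [2] | smooth | $\Omega(1/T^2)$ |

Here $\mathcal H$ bounds the partial sums of $n$ centered vectors of norm at most one, arranged in a good order. For nearly orthogonal unit vectors, $\mathcal H\gtrsim\sqrt n$. In high dimension the GraB guarantee is therefore no better than that of reshuffling.

FlipFlop follows each epoch by its reversal. Recent work shows that paired reversal cancels the order-dependent second-order term of the epoch map [11]. Other work reduces the bias of reshuffling by also manipulating the step size [5]. In dimension one, well-chosen orders can converge exponentially fast [12].

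### 2.2 An Introduction to Error Compensation

OPTQ [6] rounds a weight vector $w$ to a vector $q$ with entries in a discrete alphabet, aiming to keep $X(w-q)$ small for a calibration matrix $X$. After rounding coordinate $k$, it adjusts the later coordinates by least squares. For $X$ of full column rank, Proposition 3.2 of [15] states that

$$X(w-q)=\sum_k\big(w^{(k-1)}_k-q_k\big)\,P_{X_{\ge k+1}^\perp}X_k. \tag{2.1}$$

Here $w_k^{(k-1)}$ is the value that is rounded at step $k$. The last factor is the residual of column $k$ after regression on the later columns. The error is thus small whenever each column is nearly a combination of its successors. With a finite alphabet, the adjusted values must also stay in range, and [15, Appendix D] shows that least squares can violate this badly.

We follow the proof pattern of (2.1). To stay in range, we replace least squares by interpolation at quadratically spaced nodes. This device is due to Güntürk [7], who used it to obtain exponential accuracy in one-bit $\Sigma\Delta$ modulation; see also [3, 4]. The new difficulties are that each symbol must be a permutation and that it enters the error nonlinearly.

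### 2.3 The Noise-Shaped Order

Suppose for the moment that all $f_i$ have Hessian $\lambda I$. A gradient used $\tau$ steps before the end then enters $x_T$ with weight $(1-\eta\lambda)^\tau$. Since $\sum_i\nabla f_i(x^*)=0$, the noise cancels if all samples receive the same total weight. We want this to hold for all $\lambda\in[\mu,L]$ at once.

Number the epochs *backward*, so that $k=0$ is the last. Let the alphabet $\mathcal A\subset\mathbb R^n$ consist of all rearrangements of

$$\Big(\frac{2p+1-n}{2n}\Big)_{p=0}^{n-1}.$$

A symbol $q_k\in\mathcal A$ encodes the epoch that visits the *slots* $j\in[n]$ in decreasing order of $q_{k,j}$. Put $h=-n\log(1-\eta\lambda)$. The centered vector of total weights is then $(1-\eta\lambda)^{(n-1)/2}E(h)$, where

$$E(h)=\sum_{k=0}^{K-1}P\,e^{-h(k+q_k)}\in\mathbb R^n. \tag{2.2}$$

To first order in $q_k$, this is a quantization error. The rows of the calibration matrix are indexed by $h$, and its $k$-th column is $h\mapsto-he^{-hk}$. For small $h$, each column is very nearly a combination of the later ones.

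Let $\mathcal Q(y)$ be the element of $\mathcal A$ whose entries are ordered like those of $y$, with ties broken by index. It is a nearest point of $\mathcal A$ to $y$. Given an integer $r\ge1$, let $\ell_0,\dots,\ell_{r-1}$ be the Lagrange basis polynomials for the nodes

$$\nu_a=1+64a^2,\qquad a=0,\dots,r-1.$$

> **Algorithm 1: Noise-shaped order with parameters $n,K,r$**
>
> 1. Set $w_k=0\in\mathbb R^n$ for all $k\ge0$.
> 2. For $k=0,\dots,K-1$:
>    - Quantize the current epoch: $q_k=\mathcal Q(w_k)$.
>    - Update the remaining epochs: for $a=0,\dots,r-1$,
>      $$w_{k+\nu_a}\leftarrow w_{k+\nu_a}+\ell_a(0)\,w_k-P\int_0^{q_k}\ell_a(u)\,du .$$
> 3. Draw one uniform permutation $\pi$ of $[n]$, and place sample $\pi(j)$ in slot $j$.
> 4. Run the epochs in the sequence $q_{K-1},\dots,q_0$.

## 3 $\ell_\infty$-Norm Error Analysis of the Noise-Shaped Order

This section bounds $\|E(h)\|_\infty$. All statements in it are deterministic.

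### 3.1 Error Dynamics and Bounds

For $y\in\mathbb R^n$ with mean zero, define

$$\|y\|_\diamond=\min\Big\{\max_{j,l}|\alpha_{jl}|\;:\;\alpha_{jl}=-\alpha_{lj},\quad y_j=\frac1{2n}\sum_l\alpha_{jl}\Big\}.$$

This is a norm. Its unit ball is the permutahedron $\operatorname{conv}\mathcal A$, in its classical description by tournament scores. It satisfies

$$2\|y\|_\infty\le\|y\|_\diamond\le2\operatorname{osc}(y), \tag{3.1}$$

where the second inequality comes from $\alpha_{jl}=2(y_j-y_l)$.

One-bit quantizers are stable because $|y|\le2$ implies $|y-\operatorname{sign}y|\le1$. Sorting has the same property.

**Lemma 3.1 (Stability of Sorting).** *If $\|y\|_\diamond\le2$, then $\|y-\mathcal Q(y)\|_\diamond\le1$.*

*Proof.* Among the representations $\alpha$ of $y$ with entries in $[-2,2]$, take the one minimizing $\sum\alpha_{jl}^2$. We claim that $y_j\ge y_l$ implies $\alpha_{jl}\ge0$.

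Suppose instead that $y_j\ge y_l$ and $\alpha_{jl}<0$. Since

$$0\le2n(y_j-y_l)=2\alpha_{jl}+\sum_{m\ne j,l}(\alpha_{jm}-\alpha_{lm}),$$

some $m\neq j,l$ has $\alpha_{jm}>\alpha_{lm}$. Increase $\alpha_{jl}$ and $\alpha_{lm}$ by a small $\delta>0$, and decrease $\alpha_{jm}$ by $\delta$, maintaining antisymmetry. The row sums are unchanged and all entries remain in $[-2,2]$. The objective decreases because $\alpha_{jl}+\alpha_{lm}-\alpha_{jm}<0$. This contradiction proves the claim.

Now $q=\mathcal Q(y)$ satisfies $q_j=\frac1{2n}\sum_l\operatorname{sign}(q_j-q_l)$. If $q_j>q_l$, then $y_j\ge y_l$, so $\alpha_{jl}\in[0,2]$. Hence the array $\alpha_{jl}-\operatorname{sign}(q_j-q_l)$ has entries in $[-1,1]$, and it represents $y-q$. ∎

From now on, $w_k$ denotes the final value of that variable. For $k<K$, this is the value that was quantized. The next lemma is proved in Appendix A.

**Lemma 3.2 (No Overload).** *For all $n,K,r$ and all $k\ge0$, we have $\|w_k\|_\diamond\le2$. In particular, $\|w_k\|_\infty\le1$.*

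The following identity is the counterpart of (2.1).

**Proposition 3.3 (Error Evolution).** *Let $\varphi\in C^1(\mathbb R)$, and define the interpolation residuals*

$$\gamma_k(u)=\varphi'(k+u)-\sum_a\ell_a(u)\,\varphi'(k+\nu_a).$$

*Then*

$$\sum_{k<K}P\varphi(k+q_k)=\sum_{k<K}\Big(P\int_0^{q_k}\gamma_k(u)\,du-\gamma_k(0)\,w_k\Big)-\sum_{k\ge K}\varphi'(k)\,w_k. \tag{3.2}$$

*Proof.* Let $w_m^{(k)}$ be the value of $w_m$ just before step $k$, and set

$$e_k=\sum_{m<k}P\varphi(m+q_m)+\sum_{m\ge k}\varphi'(m)\,w_m^{(k)}.$$

Then $e_0=0$, and the update rule gives

$$e_{k+1}-e_k=P\varphi(k+q_k)-\varphi'(k)w_k+\sum_a\varphi'(k+\nu_a)\Big(\ell_a(0)w_k-P\int_0^{q_k}\ell_a\Big).$$

Since $P$ annihilates constants, $P\varphi(k+q_k)=P\int_0^{q_k}\varphi'(k+u)\,du$. The increment is therefore $P\int_0^{q_k}\gamma_k-\gamma_k(0)w_k$. Summing over $k<K$ gives (3.2). ∎

**Theorem 3.4 (Equal Influence).** *For every $0<h\le1$,*

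$$\|E(h)\|_\infty\le(64hr)^r+2e^{-hK}.$$

*Proof.* Take $\varphi(s)=e^{-hs}$, and let $|u|\le\frac12$. With $\xi=3/128$, we have $|u-\nu_a|\le64(a^2+\xi)$. Hence

$$\prod_a|u-\nu_a|\le\tfrac32\,64^{r-1}\big((r-1)!\big)^2e^{\pi^2\xi/6}\le2\cdot64^{r-1}\big((r-1)!\big)^2 .$$

The remainder formula for Lagrange interpolation yields

$$|\gamma_k(u)|\le\frac{h^{r+1}e^{-h(k-1/2)}}{r!}\prod_a|u-\nu_a|\le\frac{h\,e^{-hk}}{16}(64hr)^r .$$

By Lemma 3.2, the $k$-th term of the first sum on the right of (3.2) has entries at most $2\sup_{|u|\le1/2}|\gamma_k(u)|$ in absolute value. The $k$-th term of the second sum has entries at most $he^{-hk}$. The claim follows because $\sum_{k\ge0}he^{-hk}\le2$. ∎

### 3.2 Insights and Practical Implications

**Remark 3.5 (FlipFlop is the case $r=1$).** For $r=1$, the update is $w_{k+1}=w_k-q_k$. This gives $q_1=-q_0$, $q_2=q_0$, and so on, which is FlipFlop with one shuffle. Each increase of $r$ gains one more power of $h$.

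**Remark 3.6 (Why time is reversed).** In (2.1), the coordinates rounded last have no successors to absorb their errors. Algorithm 1 assigns that role to the earliest epochs of training, which SGD forgets. They account for the term $e^{-hK}$.

**Remark 3.7 (Cost).** Once the integrals of the $\ell_a$ are tabulated, the construction takes $O(n(r+\log n))$ arithmetic operations per epoch. It uses no gradients, and its cost does not depend on the dimension.

## 4 Error Analysis of SGD with the Noise-Shaped Order

Theorem 3.4 controls SGD when all samples have the same constant Hessian. We now show that the single relabeling $\pi$ handles the general case.

### 4.1 Dimension-Free Error Bounds

**Theorem 4.1 (General Error Bound).** *Let $1\le r\le1/(400\eta nL)$. For every instance in $\mathcal F_\rho$, iteration (1.1) with the order of Algorithm 1 satisfies*

$$\big(\mathbb E\|x_T-x^*\|^2\big)^{1/2}\le e^{-\eta\mu T/16}\|x_0-x^*\|+C\eta G\Big[\sqrt n\,\big(e^{-r}+e^{-\eta\mu T}\big)+\kappa+\kappa\min\Big\{\frac{\rho\eta nG}{\mu},\sqrt n\Big\}\Big].$$

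*Proof.* Assume $x^*=0$, and write $\|Y\|_{(p)}=(\mathbb E\|Y\|^p)^{1/p}$. First suppose $\rho<\infty$. Set

$$g_i=\nabla f_i(0),\qquad H_i=\nabla^2f_i(0),\qquad H=\frac1n\sum_iH_i,\qquad A_i=H_i-H.$$

Then $\sum_ig_i=0$, $\sum_iA_i=0$, $\|A_i\|\le L$ and $\mu I\preceq H\preceq LI$. Let $j_t$ be the slot visited at step $t$. It is deterministic, and $i_t=\pi(j_t)$.

*Step 1: the linear response.* Define $z_0=0$ and $z_{t+1}=(I-\eta H)z_t-\eta g_{i_t}$. Since the $g_i$ sum to zero,

$$z_t=-\eta\sum_jW_{t,j}\,g_{\pi(j)},\qquad W_{t,j}=\sum_{s<t}\Big(\mathbf 1\{j_s=j\}-\frac1n\Big)(I-\eta H)^{t-1-s}.$$

The matrices $W_{t,j}$ are deterministic functions of $H$. Lemma B.1 and the spectral theorem give $\|W_{t,j}\|\le2$.

For each eigenvalue $\lambda$ of $H$, the number $h=-n\log(1-\eta\lambda)$ lies in $[\eta n\mu,\,2\eta nL]$. Thus $64hr\le1/e$, and (2.2) and Theorem 3.4 give

$$\|W_{T,j}\|\le e^{-r}+2e^{-\eta\mu T}.$$

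Expand $\|z_t\|^4$ as a sum over four slots and apply Lemma B.2. This gives

$$\|z_t\|_{(4)}\le C\eta\sqrt n\,G,\qquad \|z_T\|_{(4)}\le C\eta\sqrt n\,G\,\big(e^{-r}+e^{-\eta\mu T}\big). \tag{4.1}$$

*Step 2: differences between Hessians.* Fix an epoch starting at time $t_0$. For $t_0\le t\le t_0+n$, put $B_t=\sum_{s=t_0}^{t-1}A_{i_s}z_s$. Each slot occurs at most once in this sum. Hence

$$B_t=-\eta\sum_{j,l}A_{\pi(j)}\,M_{jl}\,g_{\pi(l)},$$

where each $M_{jl}$ is either zero or one of the deterministic matrices $W_{s,l}$. Expanding $\|B_t\|^2$ and applying Lemma B.2 gives

$$\|B_t\|_{(2)}\le C\eta nLG. \tag{4.2}$$

*Step 3: the remaining error.* Let $d_t=x_t-z_t$ and $\Psi_i(v)=v-\eta(\nabla f_i(v)-g_i)$. Each $\Psi_i$ is nonexpansive and fixes $0$. We have

$$d_{t+1}=\Psi_{i_t}(d_t)-\eta A_{i_t}z_t-\eta R_t,\qquad R_t=\nabla f_{i_t}(d_t+z_t)-\nabla f_{i_t}(d_t)-H_{i_t}z_t.$$

All Hessians lie between $0$ and $LI$, so

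$$\|R_t\|\le\min\big\{L,\ \rho(\|d_t\|+\|z_t\|)\big\}\,\|z_t\|\le\frac\mu{32}\|d_t\|+32\kappa\rho\|z_t\|^2.$$

For the second inequality, use the second entry of the minimum if $\rho\|z_t\|\le\mu/32$, and the first otherwise. By (4.1),

$$\|R_t\|_{(2)}\le\frac\mu{32}\|d_t\|_{(2)}+Z,\qquad Z=C\kappa\rho\eta^2nG^2. \tag{4.3}$$

Within the epoch, define $v_{t_0}=d_{t_0}$ and $v_{t+1}=\Psi_{i_t}(v_t)$. The corrected sequence $\tilde d_t=d_t+\eta B_t$ satisfies $\tilde d_{t_0}=v_{t_0}$ and

$$\tilde d_{t+1}=\Psi_{i_t}(\tilde d_t)+\eta\big(\nabla f_{i_t}(\tilde d_t)-\nabla f_{i_t}(d_t)\big)-\eta R_t .$$

Nonexpansiveness therefore gives

$$\|d_t-v_t\|\le\eta\|B_t\|+\sum_{s=t_0}^{t-1}\big(\eta^2L\|B_s\|+\eta\|R_s\|\big).$$

Put $\theta=\eta\mu n\le1$, and let $M$ be the maximum of $\|d_t\|_{(2)}$ over the epoch. By (4.2) and (4.3),

$$\|d_t-v_t\|_{(2)}\le N+\frac{\theta M}{32},\qquad N=C\eta^2nLG+\eta nZ.$$

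Since $\|v_t\|\le\|d_{t_0}\|$, this implies $M\le2(\|d_{t_0}\|_{(2)}+N)$. Lemma B.3 now yields

$$\|d_{t_0+n}\|_{(2)}\le\Big(1-\frac\theta8\Big)\|d_{t_0}\|_{(2)}+N+\frac{\theta M}{32}\le\Big(1-\frac\theta{16}\Big)\|d_{t_0}\|_{(2)}+2N .$$

Iterating over the epochs gives

$$\|d_T\|_{(2)}\le e^{-\eta\mu T/16}\|x_0\|+C\kappa\eta G+\frac{32Z}\mu .$$

Adding (4.1) proves the theorem with the first entry of the minimum.

For the second entry, which also covers $\rho=\infty$, repeat the argument with $H_i=LI$. The map $x\mapsto Lx-\nabla f_i(x)$ is $L$-Lipschitz, so $\|R_t\|\le L\|z_t\|$. Thus (4.3) holds with $Z=CL\eta\sqrt n\,G$. ∎

### 4.2 Insights and Practical Implications

Substituting a step size into Theorem 4.1 gives the following rate.

**Corollary 4.2.** *Let $K\ge6400\kappa\Lambda$. Choose $\eta=16\Lambda/(\mu T)$ and $r=\lfloor K/(6400\kappa\Lambda)\rfloor$. For every instance in $\mathcal F_\rho$,*

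$$\mathbb E\|x_T-x^*\|^2\le C\varepsilon^2\Big[\kappa^2+\kappa^2\min\Big\{\frac{\rho G\Lambda}{\mu^2K},\sqrt n\Big\}^2+n\exp\Big(-\frac{cK}{\kappa\Lambda}\Big)\Big].$$

**Remark 4.3 (One order for all problems).** If $K\ge C\kappa\Lambda\log n$, one may take $r=\lceil\log n\rceil$ and drop the last term. The order then depends only on $n$, $K$ and $\pi$. For fixed $\kappa$ and $\rho G/\mu^2$, its error is $O(\varepsilon^2)$. Up to logarithms, random reshuffling needs $K\gtrsim n$ to reach this level [14], and the FlipFlop guarantee needs $K\gtrsim n^{1/3}$.

**Remark 4.4 (No independence across epochs).** The only randomness is $\pi$. It is used through the dimension-free moment bounds (4.1) and (4.2). The cancellation between epochs is deterministic.

## 5 Lower Bounds for Arbitrary Orders

In this section the instance is fixed first. The step size and the order may then depend on it in any way. Throughout, $n\ge8$, $\kappa\ge8$ and $K\ge\kappa\Lambda$.

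**Theorem 5.1 (Quadratic Losses).** *There is an instance in $\mathcal F_0$ on which every $\eta>0$ and every order satisfy*

$$\|x_T-x^*\|^2\ge c\,\varepsilon^2\Big[1+n\exp\Big(-\frac{CK}{\kappa\Lambda}\Big)\Big].$$

**Theorem 5.2 (No Hessian Smoothness).** *There is an instance in $\mathcal F_\infty$, of dimension $3n+2$, on which every $\eta>0$ and every order satisfy*

$$\|x_T-x^*\|^2\ge c\,n\varepsilon^2=\frac{c\,G^2\log^2T}{\mu^2\,nK^2}.$$

*Proof of both theorems.* Each instance is a direct sum of blocks with minimizer $0$. SGD acts separately on the blocks, and their squared errors add.

The first block has two coordinates, both started at $G/(2\mu)$. On it, every sample has the loss $\frac\mu2u_1^2+\frac L2u_2^2$. Put $\eta_*=\Lambda/(8\mu T)$.

- If $\eta\ge2/L$, then $|u_2|$ never decreases.
- If $\eta\le\eta_*$, then $(1-\eta\mu)^{2T}\ge e^{-4\eta\mu T}\ge T^{-1/2}$.

In both cases the squared error is at least $G^2/(4\mu^2\sqrt T)\ge cn\varepsilon^2$. We may therefore assume $\eta\in[\eta_*,2/L]$. The standing assumptions give $T\ge64$, and hence

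$$\frac{\eta LT}4\ge1,\qquad G\min\Big\{\eta,\frac1{nL}\Big\}\ge\frac\varepsilon8,\qquad \frac1{\eta nL}\le\frac{8K}{\kappa\Lambda}. \tag{5.1}$$

The other blocks come from Appendix C. We use them with $G/2$ in place of $G$, so that the direct sum belongs to the class.

For Theorem 5.1, add the blocks of Lemmas C.2 and C.3. By (5.1), Lemma C.2 gives the exponential term. The term $c\varepsilon^2$ comes from Lemma C.3 if $\eta nL\le1/50$, and from Lemma C.2 otherwise.

For Theorem 5.2, add the blocks of Lemmas C.1 and C.4, with $\lambda=L/4$. If $\eta nL\le8$, Lemma C.4 gives error at least $cn\eta^2G^2$. If $\eta nL\ge8$, Lemma C.1 gives error at least $cG^2/(nL^2)$. By (5.1), both are at least $cn\varepsilon^2$. ∎

**Remark 5.3 (The optimal rates).** Fix $\kappa\ge8$, and let $K\ge6400\kappa\Lambda$. Corollary 4.2 and the two theorems determine the worst-case squared error of the best order:

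$$\mathcal F_\rho\ \ (\rho G/\mu^2<\infty\text{ fixed}):\quad\Theta(\varepsilon^2)\big(1+ne^{-\Theta(K/\log T)}\big),\qquad\qquad\mathcal F_\infty:\quad\Theta(n\varepsilon^2).$$

An oblivious order attains both rates. Knowledge of the losses therefore does not improve the worst-case rate.

**Remark 5.4 (The threshold).** For fixed $\kappa$ and $\kappa\Lambda\le K=o(\log^2n)$, Theorem 5.1 gives error at least $n^{-1-o(1)}G^2/\mu^2$. Once $K$ is a sufficiently large multiple of $\log^2n$, Corollary 4.2 gives $\widetilde O(n^{-2})\,G^2/\mu^2$.

## 6 Conclusions and Future Work

In unrestricted dimension, whether random orders are optimal depends on the smoothness of the Hessians. Without such smoothness, random reshuffling has the optimal rate. With it, compensating rounding errors across epochs gains a factor of nearly $n$. About $\log^2n$ epochs are necessary and sufficient for this gain.

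The results concern the last iterate of (1.1) with a constant step size and a known horizon. The lower bounds do not cover step-size schedules, iterate averaging, or methods that change the update, such as variance reduction [8]. The leading terms of our upper and lower bounds differ by a factor $\kappa^2$, and the numerical constants are not optimized. Finding the sharp dependence on $\kappa$ and treating nonconvex objectives remain open.

## Appendix A. Proof of Lemma 3.2

**Lemma 3.2 (Restated).** *For all $k\ge0$, we have $\|w_k\|_\diamond\le2$ and $\|w_k\|_\infty\le1$.*

*Proof.* Let $\delta_a=\sup_{|u|\le1/2}|\ell_a(u)-\mathbf 1\{a=0\}|$, $m=r-1$ and $\xi=3/128$. For $1\le a\le m$, with products taken over $b\in\{0,\dots,m\}\setminus\{a\}$,

$$\prod_b|a^2-b^2|=\frac{(m-a)!\,(m+a)!}2\ge\frac{(m!)^2}2,\qquad \prod_b(b^2+\xi)\le\frac{\xi\,(m!)^2}{a^2}\,e^{\pi^2\xi/6}.$$

Since $|u-\nu_b|\le64(b^2+\xi)$, it follows that

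$$\delta_a\le\frac{2\xi e^{\pi^2\xi/6}}{a^2}\le\frac{0.05}{a^2}.$$

The identity $\sum_a\ell_a=1$ gives $\delta_0\le\sum_{a\ge1}\delta_a$. Hence $\sum_a\delta_a\le0.17$.

We now induct on $k$. Because $q_k$ has mean zero, the vector added to $w_{k+\nu_a}$ at step $k$ equals

$$\ell_a(0)\,(w_k-q_k)-P\int_0^{q_k}\big(\ell_a(u)-\ell_a(0)\big)\,du .$$

It has mean zero whenever $w_k$ does. The entries of $q_k$ lie in $[-\frac12,\frac12]$, so the integral has oscillation at most $2\delta_a$. If $\|w_k\|_\diamond\le2$, then Lemma 3.1 and (3.1) bound the $\diamond$-norm of the added vector by

$$|\ell_a(0)|+4\delta_a\le\mathbf 1\{a=0\}+5\delta_a.$$

Each $w_k$ receives at most one such vector for each $a$, always from an earlier step. Therefore $\|w_k\|_\diamond\le1+5(0.17)<2$. The $\ell_\infty$ bound follows from (3.1). ∎

## Appendix B. Auxiliary Lemmas

The lemmas in this appendix use standard arguments, which we include for completeness.

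**Lemma B.1.** *For every order, every $\vartheta\in[0,1]$, every $t\le T$ and every $i\in[n]$,*

$$\Big|\sum_{s<t}\vartheta^{t-1-s}\Big(\mathbf 1\{i_s=i\}-\frac1n\Big)\Big|\le2.$$

*Proof.* The partial sums of $\mathbf 1\{i_s=i\}-1/n$ vanish at the end of each epoch, so they lie in $[-1,1]$. The weights are nondecreasing in $s$ and lie in $[0,1]$. Summation by parts gives the bound. ∎

**Lemma B.2.** *For each $\mathbf j\in[n]^4$, let $\phi_{\mathbf j}:[n]^4\to[-1,1]$ be a deterministic function whose sum over any one argument vanishes. If $\pi$ is a uniform permutation, then*

$$\Big|\mathbb E\sum_{\mathbf j}\phi_{\mathbf j}\big(\pi(j_1),\dots,\pi(j_4)\big)\Big|\le Cn^2.$$

*Proof.* Suppose $\mathbf j$ has $m$ distinct entries, of which $s$ occur exactly once. Then $m\le2+s/2$. The expectation of its term is an average over injective assignments of values to $m$ variables. There are at least $cn^m$ such assignments.

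By inclusion–exclusion, the sum over injective assignments is a bounded integer combination of unrestricted sums. There is one sum for each partition of the $m$ variables, in which variables in the same part are set equal. Such a sum vanishes if any of the $s$ single variables forms a part by itself. Every other partition has at most $m-s/2$ parts, so its sum is at most $n^{m-s/2}$ in absolute value.

The expectation of the term is therefore $O(n^{-s/2})$. There are $O(n^m)$ tuples of this type, and together they contribute $O(n^{m-s/2})=O(n^2)$. ∎

**Lemma B.3.** *In the notation of Theorem 4.1, suppose $\eta nL\le1$. If $v_{t+1}=\Psi_{i_t}(v_t)$, where $i_0,\dots,i_{n-1}$ is any permutation, then $\|v_n\|\le(1-\eta\mu n/8)\|v_0\|$.*

*Proof.* The function $\tilde f_i(v)=f_i(v)-f_i(0)-\langle g_i,v\rangle$ is convex and $L$-smooth, with minimum value $0$ at $0$. Hence

$$\|\nabla\tilde f_i(v)\|^2\le2L\tilde f_i(v),\qquad \langle\nabla\tilde f_i(v),v\rangle\ge\tilde f_i(v)+\frac{\|\nabla\tilde f_i(v)\|^2}{2L}.$$

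Put $S=\sum_{t<n}\tilde f_{i_t}(v_t)$. The two inequalities give, respectively,

$$\|v_t-v_0\|^2\le2\eta^2nLS,\qquad\|v_n\|^2\le\|v_0\|^2-2\eta S.$$

Smoothness and the first inequality also give $\tilde f_{i_t}(v_0)\le2\tilde f_{i_t}(v_t)+L\|v_t-v_0\|^2$. Summing over $t$,

$$\frac{n\mu}2\|v_0\|^2\le n\big(F(v_0)-F(0)\big)\le\big(2+2(\eta nL)^2\big)S\le4S.$$

Thus $\|v_n\|^2\le(1-\eta\mu n/4)\|v_0\|^2$, and the claim follows. ∎

The last lemma is an averaged variant of inequalities of Borwein, Erdélyi and Kós [1].

**Lemma B.4.** *Let $f$ be analytic on the unit disk, with $|f|\le1$. For $0<a\le1$, the mean of $|f|^2$ over $J=[1-a,\,1-a/2]$ is at least $|f(0)|^{64/a}$.*

*Proof.* Assume $f(0)\ne0$. By Jensen's inequality, it suffices to show that the mean of $-\log|f|$ over $J$ is at most $32/a$ times its value at $0$. Factor $f$ into a Blaschke product and a zero-free function bounded by one. For the zero-free factor, Harnack's inequality gives the claim with constant $4/a$.

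Now consider the Blaschke factor of a zero $\omega$, and put $\delta=1-|\omega|\le\log(1/|\omega|)$. Its contribution at $\zeta\in J$ is

$$\frac12\log\Big(1+\frac{(1-\zeta^2)(1-|\omega|^2)}{|\zeta-\omega|^2}\Big)\le\frac12\log\Big(1+\frac{4a\delta}{|\zeta-\omega|^2}\Big).$$

If $\delta\le a/4$, then $|\zeta-\omega|\ge a/4$, and the contribution is at most $32\delta/a$. If $\delta>a/4$, use $|\zeta-\omega|\ge|\zeta-\operatorname{Re}\omega|$ and $\int_{\mathbb R}\log(1+b^2/x^2)\,dx=2\pi b$. The mean contribution is then at most $4\pi\sqrt{\delta/a}\le32\delta/a$. Summing over the zeros completes the proof. ∎

## Appendix C. Adversarial Constructions

We keep the assumptions of Section 5. Every bound below holds for all orders and all $\eta\in[\eta_*,2/L]$ that satisfy the stated condition. Each block starts at its minimizer $0$.

Let $b_i\in\mathbb R^n$ be the $i$-th standard basis vector minus $\frac1n\mathbf 1$. For $\lambda\in[L/8,L/4]$, put

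$$\vartheta=1-\eta\lambda\in[\tfrac12,1),\qquad h=-n\log\vartheta\in[\eta\lambda n,\,2\eta\lambda n].$$

### C.1 The Last Epoch Cannot Be Cancelled Exactly

The *linear block* with curvature $\lambda$ has losses $f_i(y)=\frac\lambda2\|y\|^2+G\langle b_i,y\rangle$ on $\mathbb R^n$.

Let $s_{ki}\in[k,k+1)$ be $1/n$ times the number of steps that follow the visit to sample $i$ in backward epoch $k$. Then

$$y_T=-\eta G\,P\Big(\sum_ke^{-hs_{ki}}\Big)_{i\in[n]}.$$

For each integer $0\le p<n/4$, pair the samples $i,i'$ with $s_{0i}=p/n$ and $s_{0i'}=(p+\lceil n/2\rceil)/n$. These pairs are disjoint, so

$$\|y_T\|^2\ge\frac{\eta^2G^2}2\sum_p\Delta_p(h)^2,\qquad\Delta_p(h)=\sum_k\big(e^{-hs_{ki}}-e^{-hs_{ki'}}\big). \tag{C.1}$$

We can write $\Delta_p(h)=h\int_0^K\psi_p(s)e^{-hs}\,ds$, where $\psi_p$ takes values in $\{0,\pm1\}$ and does not depend on $h$. In particular, the terms with $k\ge1$ total at most $e^{-h}$ in absolute value. For $h\ge2$, this gives

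$$\Delta_p(h)\ge e^{-hp/n}\big(1-e^{-h/2}-e^{-3h/4}\big)\ge0.4\,e^{-hp/n}. \tag{C.2}$$

**Lemma C.1.** *If $h\ge2$, the linear block satisfies $\|y_T\|^2\ge cG^2/(nL^2)$.*

*Proof.* Comparison with an integral gives $\sum_pe^{-2hp/n}\ge cn/h$. By (C.1) and (C.2),

$$\|y_T\|^2\ge\frac{c\eta^2G^2n}h\ge\frac{c\eta G^2}L.$$

Finally, $h\ge2$ implies $\eta\ge1/(nL)$. ∎

**Lemma C.2.** *There is a quadratic block, independent of $\eta$ and of the order, whose squared error is at least*

$$c\,nG^2\min\Big\{\eta,\frac1{nL}\Big\}^2\exp\Big(-\frac C{\eta nL}\Big).$$

*Proof.* We first bound the mean error of the linear block over $\lambda$ uniform in $[L/8,L/4]$. Let $h_+\in[\eta nL/4,\,\eta nL/2]$ be the value of $h$ at $\lambda=L/4$. The function $h(\lambda)$ is convex and vanishes at $0$, so $h(L/8)\le h_+/2$. Also, $h'(\lambda)\le2\eta n$. The mean over $\lambda$ is therefore at least half the mean over $h\in[h_+/2,h_+]$.

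If $h_+\ge4$, Lemma C.1 bounds this mean. If $h_+<4$, define

$$f(\zeta)=\frac{h\,\Delta_p(h)}8,\qquad h=4(1-\zeta).$$

For $|\zeta|<1$, we have $|h|^2<8\operatorname{Re}h$ and $|\Delta_p(h)|\le|h|/\operatorname{Re}h$. Hence $|f|\le1$. By (C.2), $f(0)\ge0.2/e$. Lemma B.4, with $a=h_+/4$, shows that the mean of $\Delta_p^2$ over $[h_+/2,h_+]$ is at least $e^{-C/h_+}$. Summing over $p$ in (C.1) gives the stated bound for the mean over $\lambda$.

Now take the direct sum of $M$ linear blocks, with equally spaced curvatures in $[L/8,L/4]$ and with $G/\sqrt M$ in place of $G$. Its squared error is a Riemann sum for that mean. There are finitely many orders, and the error is continuous in $(\eta,\lambda)$ on a compact set. The sums therefore converge uniformly in $\eta$ and in the order. Since the mean is bounded away from zero, some finite $M$ attains at least half of it in every case. ∎

### C.2 A Bias That No Order Removes

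**Lemma C.3.** *Let $\lambda=L/4$, and consider the convex quadratics*

$$f_i(y,z)=\frac\lambda2\big(\|y\|^2+z^2\big)+\Big(G+\frac{\lambda z}4\Big)\langle b_i,y\rangle,\qquad(y,z)\in\mathbb R^n\times\mathbb R.$$

*If $\eta\lambda n\le1/200$, then $|z_T|\ge\eta G/20$.*

*Proof.* Write $\beta_t=\langle b_{i_t},y_t\rangle$ and $p_t=G+\lambda z_t/4$. The updates are

$$y_{t+1}=\vartheta y_t-\eta p_tb_{i_t},\qquad z_{t+1}=\vartheta z_t-\frac{\eta\lambda}4\beta_t.$$

The entries of $y_t$ sum to zero, so $|\beta_t|\le\|y_t\|_\infty$. Unrolling the updates and using Lemma B.1 gives

$$|z_t|\le\frac14\max_{s<t}\|y_s\|_\infty,\qquad\|y_t\|_\infty\le2\eta G+\frac14\max_{s<t}|z_s|.$$

By induction, $\|y_t\|_\infty\le3\eta G$ and $|z_t|\le\eta G$. In particular, $p_t\ge0.99G$.

Set $\Phi_t=z_t^2+8Gz_t/\lambda-\|y_t\|^2$. Direct expansion gives

$$\Phi_{t+1}=\vartheta\Phi_t+\vartheta\eta\lambda\big(\|y_t\|^2-z_t^2\big)+\frac{\eta^2\lambda^2\beta_t^2}{16}-2\eta^2\lambda G\beta_t-\eta^2p_t^2\Big(1-\frac1n\Big).$$

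The three middle terms total at most $16(\eta\lambda n)\,\eta^2G^2\le0.08\,\eta^2G^2$. The last term is at most $-0.85\,\eta^2G^2$. Thus

$$\Phi_{t+1}\le\vartheta\Phi_t-\tfrac34\eta^2G^2.$$

Since $\Phi_0=0$ and $\eta\lambda T\ge1$ by (5.1), we obtain $-\Phi_T\ge0.47\,\eta G^2/\lambda$. On the other hand,

$$-\Phi_T\le\frac{8G|z_T|}\lambda+9n\eta^2G^2\le\frac{8G|z_T|}\lambda+0.045\,\frac{\eta G^2}\lambda.$$

Comparing the two bounds proves the lemma. ∎

### C.3 A Construction without Hessian Smoothness

The next block turns oscillation within an epoch into a drift of fixed sign, which other epochs cannot cancel. Piecewise quadratic losses were used in [2, 13] to prove lower bounds for random orders. Here each sample receives its own pair of coordinates, so that no order can suppress the oscillation.

**Lemma C.4.** *Let $\lambda=L/4$, and let $\chi$ satisfy $\chi(0)=0$ and $\chi'(v)=\lambda v-\frac\lambda2|v|$. Consider*

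$$f_i(y,z)=\sum_{j=1}^n\big(\chi(y_j)+\chi(z_j)\big)+G\langle b_i,y-z\rangle,\qquad y,z\in\mathbb R^n.$$

*If $\eta\lambda n\le2$, then $\|y_T\|^2+\|z_T\|^2\ge cn\eta^2G^2$.*

*Proof.* The two curvatures of $\chi$ are $L/8$ and $3L/8$, so the losses are admissible. Let

$$S_t=\sum_j(y_{t,j}+z_{t,j}),\qquad m_t=\|y_t\|_1+\|z_t\|_1.$$

The linear terms cancel in $S_t$, leaving

$$S_{t+1}=\vartheta S_t+\frac{\eta\lambda}2m_t. \tag{C.3}$$

Fix an epoch. Let $\Sigma$ be the sum of $m_t$ over its $n$ steps, and put $n'=\lfloor n/2\rfloor$. A sum of $n'$ distinct vectors $b_i$ has $\ell_1$ norm $2n'(1-n'/n)\ge n'$. Summing the update of $y$ over $n'$ consecutive steps of the epoch therefore gives

$$\eta Gn'\le m_t+m_{t+n'}+\frac{3\eta\lambda}2\Sigma.$$

Sum this inequality over the first $n'$ times $t$ of the epoch. Since $\eta\lambda n'\le1$, we get $\eta Gn'^2\le\frac52\Sigma$. Hence $\Sigma\ge c\eta Gn^2$ in every epoch.

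Now $\vartheta^n\ge e^{-4}$, $1-\vartheta^n\le\eta\lambda n$ and $\vartheta^T\le1/e$. Unrolling (C.3) gives

$$S_T\ge\frac{\eta\lambda}2\cdot c\eta Gn^2\cdot\vartheta^n\,\frac{1-\vartheta^T}{1-\vartheta^n}\ge c\,\eta Gn.$$

By the Cauchy–Schwarz inequality, $\|y_T\|^2+\|z_T\|^2\ge S_T^2/(2n)\ge cn\eta^2G^2$. ∎
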